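# Resonant Radius Updates and the Worst-Case Complexity of Stationary Boundary Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Homogeneous Tensor Method (Ada–HTM) of Zhu, Chen and Zhou restricts a $p$th-order Taylor model to a sphere. The radius is multiplied by $\gamma_2>1$ after a success and by $\gamma_1<1$ after a failure. Their analysis shows that this far-field iteration brings the gradient norm below $\delta$ in $O(\delta^{-2})$ iterations. We determine the exact worst-case order when every step passes their gradient safeguard and has KKT residual at most $\tau$ on the sphere. For every $p\ge3$, under their smoothness and bounded-derivative assumptions with fixed, sufficiently large constants, the order is
$$
\delta^{-\beta}+\min\{\tau,\delta\}^2\delta^{-4}.
$$
Here $\beta=(3p-1)/(2p-1)$ if $\gamma_2$ is an integer power of $1/\gamma_1$, and $\beta=3/2$ otherwise. The worst case ranges over all dimensions and all such steps. With cubic models and stationary steps, halving and doubling the radius therefore costs $\Theta(\delta^{-8/5})$ iterations, whereas halving and tripling it costs $\Theta(\delta^{-3/2})$. The formula also gives the loosest inner tolerance that preserves these rates.

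## 1 Introduction

When the $p$th derivative of $f:\mathbb R^n\to\mathbb R$ is Lipschitz continuous, adaptive regularization (AR$p$) finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-(p+1)/p})$ evaluations, which is optimal in high dimension [3, 4]. An approximately stationary point that decreases the regularized model suffices for this rate. Ada–HTM [14] works instead with the boundary subproblem
$$
\min_{\|s\|=\Delta_k}T_p(x_k,s),\qquad T_p(x,s):=f(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[s]^j. \tag{1.1}
$$
For $p=3$, this subproblem is treated by proximal alternating minimization (PAM).

The main loop of Ada–HTM is its *far-field phase*, which runs until the gradient norm is below $\delta=\epsilon^a$, where $a=(p+1)/(2p)$. Separate near-stationary steps finish the computation under additional hypotheses. The overall bound in [14] is dominated by an $O(\delta^{-2})$ estimate for the far field. That estimate uses only a comparison with the normalized gradient step, and the relation between inner residuals and outer stopping rules is left open there.

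This paper determines how much stationarity of the boundary step improves the estimate. Call the radius factors *resonant* if $\gamma_2\gamma_1^m=1$ for some integer $m\ge1$, and set
$$
\beta:=\begin{cases}\dfrac{3p-1}{2p-1}&\text{in the resonant case},\\[2mm] \dfrac32&\text{otherwise}.\end{cases} \tag{1.2}
$$
Under Assumption 2.1 with a sufficiently large constant, we prove that safeguarded steps with KKT residual at most $\tau$ need
$$
\Theta\big(\delta^{-\beta}+\min\{\tau,\delta\}^2\delta^{-4}\big)
$$
iterations in the worst case over dimensions, objectives and choices of such steps.

Resonance matters because a boundary step may have to cross a valley and climb the opposite wall. If the next successful radius is equal to the last one, the crossing can be repeated many times. A step of length $L$ can leave a Taylor error of order $L^p$ in the gradient, and so restart an oscillation of that amplitude. The oscillation lowers $f$ by order $L^{2p}$, while the restart lowers it by order $\delta L$. Balancing the two gives the first exponent in (1.2).

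We make the following contributions, all in the setting just described.

- *Improved upper bounds.* A sufficiently small residual lowers the far-field bound from $O(\delta^{-2})$ to $O(\delta^{-\beta})$. This requires neither global subproblem solutions nor a nondegeneracy condition.
- *Matching lower bounds.* Exactly stationary, safeguarded steps can require $\Omega(\delta^{-\beta})$ iterations. These guarantees therefore do not give the far-field loop the AR$p$ exponent for any $p\ge3$.
- *Sharp inner tolerance.* The rate $\delta^{-\beta}$ is preserved if and only if $\tau=O(\delta^{2-\beta/2})$. With the safeguard alone, the far-field bound of [14] is attained.

**Related work: trust-region complexity.** Classical ball-constrained trust-region methods can need order $\epsilon^{-2}$ iterations [5], and the $O(\epsilon^{-2})$ upper bound holds for a broad family of radius updates [11]. Modified acceptance or radius rules attain $O(\epsilon^{-3/2})$ [6, 8, 12], also with inexact subproblem solutions [7]. Jiang, Marumo, Jiang and Takeda [9] determine the cost of unknown problem constants for two classes of radius rules with exact quadratic steps. Zhou, Sugiyama and Suzuki [13] reach the AR$p$ exponent using boundary models that either give descent or certify an approximate stationary point in the enclosed region. None of these results covers the iteration studied here, and we know of no earlier complexity exponent that depends on an arithmetic relation between the radius factors.

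Our constructions borrow three ideas. Using a fresh coordinate at each step is familiar from [4]. Describing a gradient iteration on a quadratic by a spectral measure goes back to Akaike [1]. The oscillation of normalized gradient descent on quadratics is analyzed by Arora, Li and Panigrahi [2]. We construct a long increasing transient of that iteration and run it backwards.

**Organization of the Paper.** Section 2 specifies the iteration and connects it with PAM. Sections 3 and 4 prove the upper and lower bounds. Section 5 combines them and returns to Ada–HTM, and Section 6 concludes.

**Preliminaries.** Vector norms are Euclidean and tensor norms are operator norms. We fix $p\ge3$, $\eta\in(0,1)$ and $0<\gamma_1<1<\gamma_2$, put $\theta=1/(p+1)$, and take $0<\delta\le1/2$. Constants never depend on $\delta$, $\tau$ or the dimension.

## 2 The Boundary Iteration and Its Inner Solver

**Definition 2.1 (Admissible step).** Let $\tau\in[0,\infty]$. The *reference step* of radius $\Delta$ at $x$ is $s^{(g)}=-\Delta\nabla f(x)/\|\nabla f(x)\|$. A step $s$ with $\|s\|=\Delta$ is *$\tau$-admissible* if
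$$
T_p(x,s)\le T_p(x,s^{(g)})\qquad\text{and}\qquad\min_{\lambda\in\mathbb R}\|\nabla_sT_p(x,s)-\lambda s\|\le\tau .
$$

The first condition is the safeguard of [14], and it is the only condition when $\tau=\infty$. Global solutions of (1.1) are $0$-admissible, so admissible steps always exist.

> **Algorithm 1 (Far-field phase of Ada–HTM).** Set $\Delta_0=\|\nabla f(x_0)\|$. For $k=0,1,\dots$, while $\|\nabla f(x_k)\|\ge\delta$:
>
> 1. Choose a $\tau$-admissible step $s_k$ of radius $\Delta_k$ at $x_k$.
> 2. Check the model decrease test and the ratio test,
> $$f(x_k)-T_p(x_k,s_k)\ge\theta\delta\Delta_k,\qquad \frac{f(x_k)-f(x_k+s_k)}{f(x_k)-T_p(x_k,s_k)}>\eta .$$
> 3. If both hold, the iteration is successful: $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\gamma_2\Delta_k$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$.

We collect Assumptions 4.1 and 4.2 of [14] under one constant.

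**Assumption 2.1.** The derivative $\nabla^pf$ is $\Lambda$-Lipschitz on $\mathbb R^n$, and $f(x_0)-\inf f\le\Lambda$. Moreover, $\|\nabla^jf\|\le\Lambda$ for $1\le j\le p$ on a bounded open set containing $\{f\le f(x_0)\}$ and all trial segments.

Let $N(\delta,\tau)$ be the supremum of the number of iterations over all dimensions and all runs of Algorithm 1 that satisfy Assumption 2.1.

### 2.1 PAM produces admissible steps

Let $p=3$ and rescale (1.1) to the unit sphere. In the notation of [14, Section 3], $\mathcal T$ is the coefficient tensor of the cubic, $\mathcal S=\mathcal T-\alpha\bar{\mathcal T}$ is its shifted version, and $\tilde x=(1,x)$. PAM minimizes $\tilde F(x,y,z)=\mathcal S[\tilde x,\tilde y,\tilde z]$ block by block over three unit spheres. Its accumulation points are stationary for this multilinear problem. A slightly larger shift makes them stationary for the cubic.

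**Lemma 2.1.** Let $\bar w$ be the largest proximal weight, and let $\alpha>3\sqrt2\|\mathcal T\|_F+3\bar w$. Start all three blocks at the reference direction. For every $\tau>0$, the best block gives a $\tau$-admissible step after finitely many sweeps.

*Proof.* By the proof of [14, Theorem 3.1], $\tilde F(x,y,z)$ is at least the smallest of $\tilde F(x,x,x)$, $\tilde F(y,y,y)$ and $\tilde F(z,z,z)$. By [14, Theorem 3.3], $\tilde F$ is nonincreasing along PAM and the increments tend to zero. Hence the safeguard holds after every sweep.

At an accumulation point, the closed-form block updates give $\nabla_x\tilde F=\lambda_1x$ and $\nabla_y\tilde F=\lambda_2y$ with $\lambda_1,\lambda_2\le\bar w$. Subtract these equations and pair the result with $d=y-x$:
$$
\mathcal S[\tilde z,(0,d),(0,d)]=-\tfrac12(\lambda_1+\lambda_2)\|d\|^2\ge-\bar w\|d\|^2 .
$$
The left side is at most $(\sqrt2\|\mathcal T\|_F-\alpha/3)\|d\|^2$, by the proof of [14, Lemma 3.1]. Thus $x=y$, and similarly $y=z$. Every accumulation point is therefore stationary for the cubic on the sphere. By compactness, the residuals tend to zero. ∎

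The table lists the bounds proved below.

| Radius factors | Residual | $N(\delta,\tau)$ | Upper bound | Lower bound |
|---|---|---|---|---|
| nonresonant | $\tau\le\delta^{5/4}$ | $\Theta(\delta^{-3/2})$ | Theorem 3.1 | Theorem 4.2 |
| resonant | $\tau\le\delta^{2-\beta/2}$ | $\Theta(\delta^{-(3p-1)/(2p-1)})$ | Theorem 3.1 | Theorem 4.3 |
| any | $\delta^{2-\beta/2}\le\tau\le\delta$ | $\Theta(\tau^2\delta^{-4})$ | Theorem 3.1 | Theorem 4.1 |
| any | $\tau\ge\delta$ | $\Theta(\delta^{-2})$ | [14] | Theorem 4.1 |

## 3 Upper Complexity Bounds

We first show that growth of the gradient is paid for by decrease of $f$. We then count the steps that change the successful radius, and finally those that repeat it.

### 3.1 Notation and technical preliminaries

In this section Assumption 2.1 holds and any $\Delta_0\in[\delta,\Lambda]$ is allowed. The letter $C$ denotes constants depending only on $p,\eta,\gamma_1,\gamma_2,\Lambda$.

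We use three facts from [14, Section 4.2], which need only the safeguard:

- All radii are at least $\delta/C$.
- Each success lowers $f$ by at least $\delta^2/C$, so the run is finite.
- The number of failures is at most $C$ times the number of successes, plus $C\log(1/\delta)$.

Let $\xi\in(0,1)$ be a small constant, to be fixed last. Until then, $C$ is independent of $\xi$. In Lemmas 3.1–3.4 we assume $\tau\le\xi\delta$ and put
$$
h:=\xi\min\{\delta^{\beta-1},\ \delta^3/\tau^2\},\qquad\text{so that}\qquad h^2\le\xi^2\delta,\qquad \frac{\tau^2}{\delta^2}\le\frac{\xi\delta}h .
$$

Index the successful steps by $j=0,\dots,J$, and write them as $y_{j+1}=y_j+r_jd_j$ with $\|d_j\|=1$. Let $g_j=\nabla f(y_j)$, $H_j=\nabla^2f(y_j)$ and $G_j=\|g_j\|$. Thus $G_j\ge\delta$ for $j\le J$, and $G_{J+1}<\delta$. Define
$$
\kappa_j=\frac{H_j[g_j]^2}{G_j^2},\qquad q_j=H_j[d_j]^2,\qquad\sigma_j=\frac{f(y_j)-f(y_{j+1})}{r_j},\qquad B_j=\frac{\sigma_jr_j}{\delta h},\qquad B=\sum_{j\le J}B_j .
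$$
Step $j$ is *short* if $r_j\le h$ and *long* otherwise. It *overshoots* if $g_{j+1}^\top d_j>0$. The acceptance tests give $\sigma_j\ge\eta\theta\delta$. Hence
$$
r_j/h\le CB_j\ \text{ for every step},\qquad 1\le CB_j\ \text{ and }\ \sigma_j\le\delta B_j\ \text{ for long steps}. \tag{3.1}
$$
Finally, fix $\nu\in(0,1)$ such that each number $\gamma_2\gamma_1^m$, $m\ge0$, either equals $1$ or lies outside $(1-\nu,1+\nu)$.

**Lemma 3.1 (One-step estimates).** Let $j\le J$, and let $R$ be a radius tried at $y_j$. Put $\sigma=\sigma_j$ if $R$ is accepted and $\sigma=\theta\delta$ if it is rejected. Then
$$
G_j\le\tfrac12\kappa_jR+CR^2+\sigma. \tag{3.2}
$$
Moreover,
$$
\sigma_j\le G_j-\tfrac12q_jr_j+Cr_j^2, \tag{3.3}
$$
$$
\big|\sigma_j-\tfrac12q_jr_j\pm G_{j+1}\big|\le C(\tau+r_j^2), \tag{3.4}
$$
where the sign is $+$ if step $j$ overshoots and $-$ otherwise. For $j<J$,
$$
\kappa_{j+1}\le q_j+C\left[\frac\tau{r_j}\Big(1+\frac{G_j}{G_{j+1}}\Big)+\frac{\xi\delta}h+r_j+\min\Big\{1,\frac{r_j^p}{G_{j+1}}\Big\}\right]. \tag{3.5}
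$$

*Proof.* For radii above $1$, all four estimates follow from the derivative bounds. Assume the radii are at most $1$.

The safeguard gives a model decrease of at least $R(G_j-\frac12\kappa_jR-CR^2)$. The model and actual decreases differ by at most $CR^{p+1}$. A rejected step therefore has model decrease at most $\max\{\theta\delta R,\ CR^{p+1}/(1-\eta)\}$. This proves (3.2) in both cases.

Taylor expansions at the two ends of the step give
$$
\sigma_j=-g_j^\top d_j-\tfrac12q_jr_j+O(r_j^2)=-g_{j+1}^\top d_j+\tfrac12q_jr_j+O(r_j^2).
$$
By admissibility, the component of $g_{j+1}$ orthogonal to $d_j$ has norm at most $\tau+\Lambda r_j^p$. This proves (3.3) and (3.4).

Write $g_{j+1}/G_{j+1}=cd_j+w$ with $w\perp d_j$. Then
$$
\kappa_{j+1}\le q_j+2\|w\|\|H_jd_j\|+2\Lambda\|w\|^2+\Lambda r_j .
$$
We have $\|w\|\le\tau/G_{j+1}+\min\{1,\Lambda r_j^p/G_{j+1}\}$. Against the first summand use $\|H_jd_j\|\le(G_j+G_{j+1})/r_j+\Lambda r_j$, and against the second use $\|H_jd_j\|\le\Lambda$. Since $\tau^2/G_{j+1}^2\le\xi\delta/h$, we obtain (3.5). ∎

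Combining (3.3) and (3.4) gives
$$
G_{j+1}\le G_j+C(\tau+r_j^2)-\begin{cases}2\sigma_j&\text{if step $j$ overshoots},\\ q_jr_j&\text{otherwise}.\end{cases} \tag{3.6}
$$
For a short step, $\tau+r_j^2\le2\xi\delta$. If also $j<J$, then (3.5) becomes
$$
\kappa_{j+1}r_j\le q_jr_j+C\xi\delta\,(1+G_j/G_{j+1}). \tag{3.7}
$$

### 3.2 Growth of the gradient

**Lemma 3.2 (Total growth).** With $W_j=\sqrt{G_j/\delta}$ and $\xi$ sufficiently small,
$$
\sum_{j<J}(W_{j+1}-W_j)_+\le C(B+\xi J).
$$

*Proof.* Put $I_j=G_{j+1}-G_j$.

*Short steps.* Call a short step *rising* if $I_j\ge K\xi\delta$, where $K$ is a large constant independent of $\xi$. Each short step that is not rising contributes at most $K\xi$ to the sum.

Let $j<J$ be rising. By (3.6) it does not overshoot, and (3.6)–(3.7) give
$$
\kappa_{j+1}r_j\le-I_j+C\xi\delta<0 .
$$
By (3.2), the next trial is accepted. So $r_{j+1}=\gamma_2r_j$ and $\sigma_{j+1}\ge G_{j+1}/2$. Estimates (3.2) and (3.3) give $q_{j+1}\le\kappa_{j+1}+Cr_{j+1}$. Then (3.2) and (3.4) yield
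$$
I_{j+1}\ge-\kappa_{j+1}r_{j+1}-C\xi\delta\ge\gamma_2I_j-C\xi\delta\ge K\xi\delta ,
$$
provided $K\ge C/(\gamma_2-1)$. In particular, step $j+1$ is not the last.

Thus a rising step is followed only by rising steps until a long step $l$ occurs, and $G_l\le2\sigma_l\le2\delta B_l$. The rising steps immediately preceding $l$ contribute at most $W_l\le W_l^2\le2B_l$ in total.

*Long steps.* Let $j<J$ be long, with $I_j>0$. By (3.1), $\tau+r_j^2\le C\delta B_j^2$. If the step overshoots or $q_j\ge0$, then (3.6) gives $W_{j+1}-W_j\le CB_j$.

Otherwise $q_j<0$. Apply (3.2) at $y_{j+1}$ to $R=\gamma_2r_j$, which is either rejected or accepted as a long step. Use (3.5), together with
$$
\min\{1,r_j^p/G_{j+1}\}\le Cr_j^3/G_{j+1}. \tag{3.8}
$$
The result is $W_{j+1}^2\le C(B_{j+1}+B_j^2+B_j^4/W_{j+1}^2)$. Since $B_j\ge1/C$, it follows that $W_{j+1}\le C(B_j+B_{j+1})$. Summing over $j$ proves the lemma. ∎

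Put $V_j=|\log(G_{j+1}/G_j)|$ and $E=B+\xi J+\log(1/\delta)$. Since $\delta\le G_j\le\Lambda$ for $j\le J$, Lemma 3.2 implies
$$
\sum_{j<J}V_j\le CE,\qquad\sum_{j<J}|W_{j+1}-W_j|\le C(E+\delta^{-1/2}). \tag{3.9}
$$

### 3.3 Steps that change the radius

Let $J_=$ be the number of short overshooting steps $j<J$ with $r_{j+1}=r_j$. In the nonresonant case $J_==0$.

**Lemma 3.3 (Reduction to repeated radii).** For sufficiently small $\xi$, we have $J\le CE+J_=$.

*Proof.* Let $\omega>0$ be small and let $\xi\le\omega$. Call $j<J$ *quiet* if step $j$ is short and $V_j\le\omega$. For quiet $j$ we record three facts, with constants independent of $\omega$.

1. If step $j$ does not overshoot, (3.6) and (3.7) give $\kappa_{j+1}r_j\le C\omega G_{j+1}$. By (3.2), $r_{j+1}=\gamma_2r_j$ and $\sigma_{j+1}\ge G_{j+1}/2$.
2. In all cases, (3.3) and (3.7) give $\kappa_{j+1}r_j\le(2+C\omega)G_{j+1}$. If $r_{j+1}<r_j$, then $r_{j+1}\le(1-\nu)r_j$, so (3.2) gives $\sigma_{j+1}\ge\nu G_{j+1}/2$.
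3. If step $j$ overshoots, (3.6) gives $\sigma_j\le C\omega G_j<\nu G_j/2$.

Fix $\omega$ small enough for these conclusions. By (3.1) and (3.9), at most $CE$ indices are not quiet.

*Decreases of the radius.* Consider a block of consecutive quiet indices. If $r_{j+1}<r_j$ for some $j$ in the block, facts 1–3 show inductively that every later step in the block is non-overshooting and enlarges the radius. Each block thus contains at most one decrease, and there are at most $CE$ decreases in all.

To bound their sizes, put $\bar r_j=\min\{r_j,h\}$. If $\bar r_{j+1}<\bar r_j$, then the radius $R=r_{j+1}/\gamma_1\le h/\gamma_1$ was rejected at $y_{j+1}$. Since $\theta\le1/4$, estimate (3.2) gives $\kappa_{j+1}R\ge G_{j+1}$. On the other hand, (3.1), (3.3), (3.5) and (3.8) give
$$
\kappa_{j+1}\bar r_j\le C\big(G_j+\delta+hr_j+hr_j^3/\delta\big)\le C\big(G_j+\delta B_j^3\big).
$$
Therefore $\log(\bar r_j/\bar r_{j+1})\le C(1+V_j+B_j)$, and the total decrease of $\log\bar r_j$ is at most $CE$.

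*Increases of the radius.* Since $r_0\ge\delta/C$, the total increase of $\log\bar r_j$ is also at most $CE$. Each index with $r_j<r_{j+1}\le h$ contributes at least $\log(1+\nu)$ to it. At most $CB$ indices have $r_{j+1}>h$. So there are at most $CE$ increases.

Every remaining index has $r_{j+1}=r_j$. By fact 1, it is either not quiet or counted in $J_=$. ∎

### 3.4 Steps that repeat the radius

**Lemma 3.4 (Bound on repeated radii).** In the resonant case, for sufficiently small $\xi$, we have $J_=\le C(E+\delta^{-1})$.

*Proof.* Consider a maximal block of consecutive short steps among $0,\dots,J-1$, with first index $i$ and length $n_i$. By (3.6), each overshooting step in the block lowers $G$ by at least $\eta\theta\delta$. By the proof of Lemma 3.2, no step of the block overshoots from its first rising step onwards. Each earlier step raises $G$ by less than $K\xi\delta$. The block therefore contains at most $C(W_i^2+\xi n_i)$ overshooting steps.

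It remains to sum $W_i^2$ over the blocks. We have $W_0^2\le\Lambda/\delta$. Otherwise $i=j+1$, where step $j$ is long. Some radius $R\in(\gamma_1h,h]$ is then tried at $y_{j+1}$. It satisfies $R\le(1-\nu)r_j$, and the corresponding $\sigma$ in (3.2) is at most $\delta(1+B_{j+1}/\gamma_1)$. By (3.4),
$$
\tfrac12q_jR\le(1-\nu)G_{j+1}+\sigma_j+C(\tau+hr_j).
$$
Insert this and (3.5) into (3.2), and use (3.1):
$$
\nu G_{j+1}\le C\left[\delta(B_j+B_{j+1})+\frac{\tau G_j}{G_{j+1}}+h\min\Big\{1,\frac{r_j^p}{G_{j+1}}\Big\}\right].
$$
Consequently,
$$
G_{j+1}\le C\left[\delta(B_j+B_{j+1})+\sqrt{\tau G_j}+h\min\{1,(r_j^p/h)^{1/2}\}\right].
$$
In the resonant case $h\le\delta^{p/(2p-1)}$. The last term is therefore at most
$$
h\,(r_j^p/h)^{1/p}=h^{2-1/p}\,r_j/h\le C\delta B_j .
$$
Also $\sqrt{\tau G_j}\le\delta\sqrt\xi\,W_j\le\delta\sqrt\xi\,(W_{j+1}^2+|W_{j+1}-W_j|)$. For small $\xi$ we conclude that
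$$
W_{j+1}^2\le C\big(B_j+B_{j+1}+|W_{j+1}-W_j|\big).
$$
Summing and applying (3.9) completes the proof. ∎

**Theorem 3.1 (Far-field upper bound).** Under Assumption 2.1, for any $\tau\in[0,\infty]$ and $\Delta_0\in[\delta,\Lambda]$, Algorithm 1 stops after $N$ iterations, where
$$
N\le C\big(\delta^{-\beta}+\min\{\tau,\delta\}^2\delta^{-4}\big)\big(f(x_0)-f(x_N)\big)+C\Gamma .
$$
Here $\Gamma=\delta^{-1}$ in the resonant case and $\Gamma=\log(1/\delta)$ otherwise.

*Proof.* For $\tau\le\xi\delta$, Lemmas 3.3 and 3.4 give $J\le C(B+\xi J+\Gamma)$. Fix $\xi$ small enough for the lemmas and for $C\xi\le1/2$. Then $J\le C(B+\Gamma)$, where $B=(f(x_0)-f(x_N))/(\delta h)$. Adding the failures gives the claim.

For $\tau>\xi\delta$, the claim follows from the decrease of at least $\delta^2/C$ per success. ∎

## 4 Lower Complexity Bounds

In this section constants depend only on $p,\eta,\gamma_1,\gamma_2$. We take $\Lambda$ sufficiently large and $\delta$ sufficiently small in terms of these parameters. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$.

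### 4.1 Localization and initialization

A *failing step* is an admissible step that violates the model decrease test. It is rejected whatever the objective value at the trial point.

**Definition 4.1 (Template).** A *template of length $N$* consists of smooth functions $\varphi$ and $U\ge0$ on $\mathbb R^n$, a point $z_0$ and a radius $\varrho\le1$ with the following properties.

- (T1) The set $\{U\le4\}$ is bounded. On it, $\varphi$, $U$ and their derivatives up to order $p+1$ are bounded by a constant.
- (T2) Applied to $\varphi$ from $z_0$ with initial radius $\varrho$, Algorithm 1 can perform $N$ iterations in which all iterates satisfy $U\le2$ and every rejected step is a failing step.
- (T3) At $z_0$ there is a failing step of every radius $R\ge\varrho/\gamma_1$.

**Lemma 4.1.** If a template of length $N$ exists, then $N(\delta,\tau)\ge N$.

*Proof.* Subtract a constant so that $\varphi(z_0)=0$. Choose $d\in[4,4/\gamma_1)$ with $\gamma_2d=\varrho\gamma_1^{-i}$ for an integer $i\ge1$. With $x=(z,v)\in\mathbb R^{n+1}$, $x_0=(z_0,d)$ and $c=d^2+1$, define
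$$
f(x)=c+\chi\big(U(z)+v^2\big)\big(\varphi(z)-c\big)+\chi\big(4\|x-x_0\|^2\big)(dv-c).
$$
The two cutoffs have disjoint compact supports. By (T1), $f$ and its derivatives up to order $p+1$ are globally bounded by a constant. Since $f(x_0)=d^2<c$, the initial sublevel set is bounded. Thus Assumption 2.1 holds.

Near $x_0$ we have $f=dv$, so $\Delta_0=d$. The step $(0,-d)$ is $0$-admissible, and its predicted and actual decreases both equal $d^2$. It leads to $(z_0,0)$ with radius $\gamma_2d$.

Near every point $(z,0)$ with $U(z)\le2$, we have $f(x)=\varphi(z)$. By (T3), $i$ failures reduce the radius to $\varrho$. The run in (T2) follows. ∎

### 4.2 The cost of a residual

**Theorem 4.1 (Inexact steps).** If $\delta^{5/4}\le\tau\le\delta$, then $N(\delta,\tau)=\Omega(\tau^2\delta^{-4})$.

*Proof.* Take
$$
\varphi(t,y)=-\delta t+\tfrac12y^2,\qquad U=\delta^2t^2+y^2,\qquad z_0=(0,\tau),\qquad\varrho=\frac{10\delta^3}{\gamma_1\tau^2}.
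$$
At any point $(t,\tau)$, a reference step of radius $R\ge\gamma_1\varrho$ changes $\varphi$ by at least
$$
-\sqrt2\,\delta R+\frac{\tau^2R^2}{4\delta^2}\ge\delta R .
$$
The steps $(\pm R,0)$ have residual $\tau$, so both are admissible. Use the successful step $(R,0)$ when $R\le\varrho$ and the failing step $(-R,0)$ otherwise. The radius never falls below $\gamma_1\varrho$. This is a template of length $\lfloor1/(\delta\varrho)\rfloor$. ∎

### 4.3 Stationary steps with arbitrary radius factors

**Theorem 4.2 (Exactly stationary steps).** For all $\gamma_1,\gamma_2$, we have $N(\delta,0)=\Omega(\delta^{-3/2})$.

*Proof.* We construct a run with threshold $1$ on a cubic and then rescale. The Taylor models are exact because $p\ge3$.

Put $\bar R=2/\gamma_1$ and $A=10\bar R^2$. For numbers $t_i\in[1,\bar R]$ to be chosen, let
$$
F(u,y)=\tfrac12u^2+\sum_{i=0}^NF_i(y_i),\qquad F_i(t)=\frac A3t^3-\frac{At_i+1}2t^2 .
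$$
Then $F_i'(0)=0$, $F_i'(t_i)=-t_i$ and $F_i(t_i)\le-A/6$. Also $F_i''\ge A-1$ on $[t_i,\infty)$.

Say that a point is in *state $j$* if

- $u=0$, and $y_i=0$ for $i>j$;
- $y_i\ge t_i$ and $F_i'(y_i)\le0$ for $i\le j$;
- $1\le\|\nabla F\|\le\bar R$.

Start in state $0$ with $y_0=t_0=1$ and radius $\bar R$. In any state, the reference step only increases coordinates $y_i$ with $i\le j$. For $R\ge2$ it therefore changes $F$ by at least $-\bar RR+\frac12(A-1)R^2\ge R^2$.

For each sign, define $w^\pm$, supported on the coordinates $i\le j$, by
$$
F_i'(y_i+w_i^\pm)=\pm w_i^\pm,\qquad0\le w_i^\pm\le\frac{|F_i'(y_i)|}{A-2}.
$$
These solutions exist by the intermediate value theorem. We have $\|w^\pm\|\le1/\bar R$, and $|F_i'|\le|F_i'(y_i)|$ on $[y_i,y_i+w_i^\pm]$. Hence adding $w^\pm$ changes $F$ by at most $1$ in absolute value.

*Radius $R>\bar R$.* Add $w^+$ to $y$ and set $u=(R^2-\|w^+\|^2)^{1/2}$. The new gradient equals the step. The change in $F$ lies between $\frac12(R^2-3)>0$ and $\frac12R^2+1\le R^2$. This is a failing step.

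*Radius $2\le R\le\bar R$.* Choose $t_{j+1}=(R^2-\|w^-\|^2)^{1/2}$, add $w^-$ to $y$, and set $y_{j+1}=t_{j+1}$. Earlier steps and their admissibility do not depend on this choice. The new gradient is the negative of the step, and $F$ decreases by at least $A/6-1\ge\bar R$. The step is admissible and successful, and it leads to state $j+1$.

The radius never falls below $2$, so the run has $N$ successes. Each changes $F$ by $O(1)$.

Now put $\varphi(z)=\delta^{3/2}F(z/\sqrt\delta)$, $\varrho=\bar R\sqrt\delta$ and $U=\varphi^2+\|\nabla\varphi\|^2$. The run rescales to threshold $\delta$. It satisfies $U\le2$ if $N=\lfloor c\delta^{-3/2}\rfloor$ with $c$ small. On $\{U\le4\}$, the gradient bound confines each cubic coordinate of $z$ to an interval of constant length, and the quadratic coordinate to a bounded interval. The second and third derivative tensors of $\varphi$ are diagonal with bounded entries there, and higher derivatives vanish. So (T1) holds, and Lemma 4.1 applies. ∎

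### 4.4 Stationary steps with resonant radius factors

Reversing a normalized gradient step gives a step parallel to the gradient at its endpoint. On a quadratic, this is a stationary boundary step. We therefore look for a long orbit on which normalized gradient descent climbs.

**Lemma 4.2 (A climbing orbit).** Let $0<\omega\le1/10$. There is $c\in(0,1/2]$ such that the following holds for all sufficiently small $\mu>0$, with $\ell=\lfloor c/\mu\rfloor$. There are a diagonal matrix $D$ with spectrum in $[2-\omega,2+\omega]$ and a point $z^0$ such that, for
$$
Q(t,y)=-\mu t+\tfrac12y^\top Dy,\qquad z^{i+1}=z^i-\frac{\nabla Q(z^i)}{\|\nabla Q(z^i)\|},
$$
we have
$$
\big|\|\nabla Q(z^i)\|-1\big|\le\omega,\qquad Q(z^{i+1})\ge Q(z^i)+\mu\qquad(0\le i\le\ell).
$$

*Proof.* Notation is local to this proof, and implied constants depend only on $\omega$. Let $\pi_i$ be the measure that assigns to each eigenvalue of $\nabla^2Q$ the squared norm of the corresponding component of $\nabla Q(z^i)$. Let $G_i^2$ be its mass, and let $\kappa_i$ and $v_i$ be the mean and variance of $\pi_i/G_i^2$. Then
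$$
d\pi_{i+1}(\lambda)=(1-\lambda/G_i)^2\,d\pi_i(\lambda),\qquad Q(z^{i+1})-Q(z^i)=a_i:=\tfrac12\kappa_i-G_i . \tag{4.1}
$$
We study this recursion for a measure with a density, and discretize at the end.

Put $M=\omega^2/(100\mu)$ and $G_0=1-\omega^2/(8M+4)$. Let $\pi_0$ have an atom of mass $\mu^2$ at $0$. Distribute the remaining mass $G_0^2-\mu^2$ as $2+\omega X$, where $X$ has density proportional to $(1-x^2)^{M-1}$ on $(-1,1)$. Since $\operatorname{Var}X=1/(2M+1)$, the quantity
$$
b_i:=a_i-\frac{v_i}{4G_i}
$$
satisfies $b_0=O(M^{-2})$.

**Step 1: moment estimates.** Suppose $i\le M/100$ and $|G_l-1|\le\omega$ for $l\le i$. In the variable $x$, the continuous part of $\pi_i$ has density proportional to
$$
(1-x^2)^{M-1}\prod_{l<i}(2+\omega x-G_l)^2 .
$$
Let $X$ now have this density. For every polynomial $\phi$, integration by parts gives
$$
M\,\mathbb E[\Phi(X)\phi(X)]=\mathbb E[(1-X^2)\phi'(X)],\qquad\Phi(x)=2x-\frac{2\omega}M\sum_{l<i}\frac{1-x^2}{2+\omega x-G_l}. \tag{4.2}
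$$
The denominators are at least $4/5$. Hence $1\le\Phi'\le3$ and $|\Phi''|\le1$ on $[-1,1]$, and $\Phi$ has a zero $x_*$ with $|x_*|\le1/100$. Put $Y=X-x_*$. Then
$$
Y^2\le Y\Phi(X)\le3Y^2,\qquad\Phi(X)=\Phi'(x_*)Y+O(Y^2).
$$
Taking $\phi=Y,\ Y^3,\ 1,\ Y^2$ in (4.2), in this order, gives for large $M$
$$
\frac1{4M}\le\mathbb EY^2\le\frac1M,\qquad\mathbb EY^4\le\frac3{M^2},\qquad\mathbb EY=O(M^{-1}),\qquad\mathbb EY^3=O(M^{-2}).
$$
The last estimate uses $\mathbb E[(1-X^2)Y]=(1-x_*^2)\mathbb EY+O(\mathbb EY^2)$.

The atom at $0$ keeps its mass $\mu^2=O(M^{-2})$. Thus the variance and the third and fourth central moments $m_3,m_4$ of $\pi_i/G_i^2$ satisfy
$$
\frac{\omega^2}{5M}\le v_i\le\frac{2\omega^2}M,\qquad m_3,m_4=O(M^{-2}). \tag{4.3}
$$

**Step 2: propagation.** Suppose also that $0\le a_i\le1/M$, and put $k=\kappa_i-G_i=G_i+2a_i$. From (4.1),
$$
G_{i+1}^2=k^2+v_i,\qquad\kappa_{i+1}-\kappa_i=\frac{2kv_i+m_3}{k^2+v_i},\qquad v_{i+1}=\frac{k^2v_i+2km_3+m_4}{k^2+v_i}-(\kappa_{i+1}-\kappa_i)^2 .
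$$
By (4.3), up to errors $O(M^{-2})$,
$$
G_{i+1}=G_i+2a_i+\frac{v_i}{2G_i},\qquad\kappa_{i+1}=\kappa_i+\frac{2v_i}{G_i},\qquad v_{i+1}=v_i .
$$
It follows that
$$
G_{i+1}-G_i=O(M^{-1}),\qquad b_{i+1}=-b_i+O(M^{-2}).
$$
For $i\le c'M$, with $c'>0$ small, these errors accumulate to $|G_i-1|\le\omega$ and $|b_i|\le\omega^2/(100M)$. By (4.3), $v_i/(4G_i)$ lies between $\omega^2/(22M)$ and $\omega^2/M$. Hence $\mu\le a_i\le1/M$, and the hypotheses of both steps persist by induction. Choose $c$ so that $\ell\le c'M$.

**Step 3: discretization.** For $i\le\ell$, the numbers $G_i$ and $\kappa_i$ depend only on the moments of $\pi_0$ of degree at most $2\ell+1$. Replace the continuous part of $\pi_0$ by its Gaussian quadrature with $\ell+1$ nodes. This preserves those moments, the weights are positive, and the nodes lie in $[2-\omega,2+\omega]$. Let $D$ have the nodes on its diagonal. Choose $z^0=(0,y^0)$ so that the entries of $Dy^0$ are the square roots of the weights. ∎

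**Theorem 4.3 (Resonant lower bound).** If $\gamma_2\gamma_1^m=1$ for an integer $m\ge1$, then
$$
N(\delta,0)=\Omega\big(\delta^{-(3p-1)/(2p-1)}\big).
$$

*Proof.* Fix $\zeta>0$ with $9\zeta^2<1-\eta$, and put
$$
L=\delta^{1/(2p-1)},\qquad\varrho=\zeta L^p,\qquad\mu=\delta/\varrho .
$$
Then $\varrho^2=\zeta^2\delta L$, and both $\mu$ and $\varrho/L$ tend to zero with $\delta$. Apply Lemma 4.2 with $\omega$ small in terms of $\gamma_1$. We may assume $\mu\le\omega$. We first build one cycle on the quadratic
$$
P(t,y,u)=-\delta t+\tfrac12y^\top Dy+\tfrac12u^2=\varrho^2Q\big((t,y)/\varrho\big)+\tfrac12u^2 .
$$
Write $p_i=(\varrho z^i,0)$.

**Step 1: failing steps.** For $i\le\ell$, write $g=\nabla P(p_i)=\varrho(-\mu,w,0)$. Given $R\ge1/\gamma_1$, take
$$
s=\varrho\big(-\mu,\ (I-D)^{-1}w,\ u\big),
$$
with $u$ chosen so that $\|s\|=\varrho R$. This is possible because the first two blocks together have norm $\varrho(1+O(\omega))$. We have $\nabla P(p_i+s)=s$, so $s$ is stationary. It changes $P$ by
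$$
\tfrac12\big(\|s\|^2+g^\top s\big)=\varrho^2\big[\tfrac12(R^2-1)+O(\omega)\big]>0 .
$$
Since $Q(z^{i+1})>Q(z^i)$, the curvature along $g$ is at least $2\|\nabla Q(z^i)\|$. The reference step therefore changes $P$ by at least $\varrho^2(1-\omega)(R^2-R)$. This exceeds the change under $s$ by
$$
\varrho^2\big[\tfrac12(R-1)^2-O(\omega R^2)\big],
$$
which is positive for small $\omega$ because $R-1\ge(1-\gamma_1)R$. Thus $s$ is a failing step.

**Step 2: the slow part of the cycle.** Start at $p_\ell$ with radius $\varrho$. At $p_i$, $i\ge1$, take the step to $p_{i-1}$. It has length $\varrho$, is parallel to $\nabla P(p_{i-1})$, and lowers $P$ by at least $\varrho^2\mu=\delta\varrho$. The reference step leads to $p_{i+1}$ and raises $P$. So the chosen step is admissible and successful.

The radius becomes $\gamma_2\varrho=\varrho\gamma_1^{-m}$. Unless $p_0$ has been reached, use $m$ failing steps to return it to $\varrho$. This gives $\ell$ successes. Along them $\|y\|\le\varrho$, and $t$ decreases by at most $\ell\varrho\mu/(1-\omega)\le\varrho$ in total.

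**Step 3: the fast part of the cycle.** From $p_0$, use global minimizers of $P$ on the sphere. A step of radius $r$ lowers $P$ by at least $\delta r$, by comparison with the $t$-direction. All these steps succeed. End the cycle after the first one with radius at least $L$.

A global minimizer $s$ at $x$ satisfies $\nabla P(x+s)=-\lambda s$ with $\nabla^2P+\lambda I\succeq0$ [10]. The $t$-coordinate forces $\lambda>0$ and $s_t=\delta/\lambda>0$. The new $y$ is $\lambda(D+\lambda I)^{-1}y$, and $u$ stays zero. Hence $\|y\|\le\varrho$ throughout, and the last step advances $t$ by at least $L/2$.

Translate $t$ so that the cycle runs from $(0,y^{\rm s},0)$ to $(S,y^{\rm e},0)$. The fast radii grow geometrically, so $L/2-\varrho\le S\le CL$. All iterates of the cycle except its endpoint have $-\varrho\le t\le S-L/2+\varrho$.

**Step 4: repeating the cycle.** Put $b=-(y^{\rm s}+y^{\rm e})/2$, so that $\|b\|\le\varrho$. Choose a smooth $\psi:\mathbb R\to[-1,1]$ with $|\psi^{(k)}|\le CL^{-k}$ for $k\le p+1$ and
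$$
\psi=(-1)^l\quad\text{on}\quad[\,lS-L/6,\ (l+1)S-L/3\,],\qquad l\in\mathbb Z .
$$
Define
$$
\varphi(t,y,u)=P(t,y,u)-\psi(t)\,\chi(\|y\|^2/L^2)\,b^\top Dy,\qquad U=\delta^2t^2+\|y\|^2+u^2 .
$$
The $k$th derivative of the added term is $O(\varrho L^{1-k})=O(L^{p+1-k})$, so (T1) holds.

The $l$th cycle is the image of the cycle above under the isometry
$$
(t,y,u)\mapsto\big(t+lS,\ (-1)^l(y+b),\ u\big).
$$
Since $y^{\rm e}+b=-(y^{\rm s}+b)$, each cycle ends where the next begins. Near each of its iterates other than the endpoint, $\varphi$ is the image of $P$ under this isometry, up to an additive constant. Admissibility and the model decrease tests are therefore unchanged.

Only the ratio test of the last step is affected. Its predicted decrease is at least $\delta L$, while its model error is
$$
2|b^\top Dy|\le9\varrho^2<(1-\eta)\delta L .
$$
It is thus successful. By resonance, the new radius is $\varrho$ times a power of $1/\gamma_1$. The failing steps of Step 1 return it to $\varrho$, and the next cycle begins.

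We can complete $\lfloor1/(\delta S)\rfloor$ cycles with $U\le2$, and Step 1 gives (T3). The template has length at least
$$
\ell\,\lfloor1/(\delta S)\rfloor=\Omega\Big(\frac{\varrho}{\delta^2L}\Big)=\Omega\big(\delta^{-(3p-1)/(2p-1)}\big).
$$
Lemma 4.1 completes the proof. ∎

## 5 Exact Complexity and Consequences for Ada–HTM

**Theorem 5.1 (Exact worst-case order).** Fix $p\ge3$, $\eta\in(0,1)$ and $0<\gamma_1<1<\gamma_2$, and define $\beta$ by (1.2). There is $\Lambda_0$ such that, for each fixed $\Lambda\ge\Lambda_0$ in Assumption 2.1,
$$
N(\delta,\tau)=\Theta\big(\delta^{-\beta}+\min\{\tau,\delta\}^2\delta^{-4}\big)\qquad(\delta\to0),
$$
uniformly in $\tau\in[0,\infty]$.

*Proof.* Theorem 3.1 gives the upper bound. Since $N(\delta,\tau)$ is nondecreasing in $\tau$, Theorems 4.2 and 4.3 give $N(\delta,\tau)=\Omega(\delta^{-\beta})$. Theorem 4.1 and monotonicity give the second term when $\tau\ge\delta^{5/4}$. For smaller $\tau$, that term is at most $\delta^{-3/2}\le\delta^{-\beta}$. ∎

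**Corollary 5.1 (Bounds for Ada–HTM).** In the setting of Theorem 5.1, let $\delta=\epsilon^a$ with $a=(p+1)/(2p)$.

1. If far-field steps need only pass the safeguard, the first far-field phase has worst-case length $\Theta(\epsilon^{-(p+1)/p})$.
2. If they are $\tau$-admissible with $\tau\le\delta^{2-\beta/2}$, its worst-case length is $\Theta(\epsilon^{-a\beta})$. For $p=3$, this is $\Theta(\epsilon^{-16/15})$ with resonance and $\Theta(\epsilon^{-1})$ without it.
3. In the nonresonant case of part 2, assume also the hypotheses of [14, Theorem 4.6], including its weak-curvature and local-refinement conditions. Suppose each far-field phase begins with a radius in $[\delta,\Lambda]$. Then the complete method uses $O(\epsilon^{-3(p+1)/(4p)}\log(1/\epsilon))$ evaluations.

*Proof.* Parts 1 and 2 are cases of Theorem 5.1.

Under the hypotheses of part 3, each near-stationary nonconvex step lowers $f$ by $\Omega(\delta^{3/2})$ [14, Theorems 4.3 and 4.4]. The convex regime ends the run in $O(\log\log(1/\epsilon))$ evaluations [14, Corollary 4.2]. There are therefore $O(\delta^{-3/2})$ near-stationary steps and far-field phases. Summing Theorem 3.1 over the phases gives $O(\delta^{-3/2}\log(1/\delta))$ evaluations. ∎

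**Remark 5.1 (How far the threshold can be lowered).** If $a$ is treated as a parameter and $\tau\le\delta^{2-\beta/2}$, the first far-field phase stays within the AR$p$ bound exactly when $a\le(p+1)/(p\beta)$. For $p=3$, the value $a=2/3$ can thus be raised to $8/9$ without resonance and to $5/6$ with it. The limit is below $1$ for every $p\ge3$.

**Remark 5.2 (Scope).** The constants in the nonresonant bound depend on $\nu$, so the bound is not uniform near a resonant pair. Theorems 4.2 and 4.3 use dimensions that grow with $1/\delta$, and stationary steps that need not be local minimizers on the sphere. They limit what the safeguard and a residual test can guarantee. They do not assert that PAM selects these steps from a prescribed initialization.

## 6 Conclusion

Under the far-field assumptions of [14], we determined the worst-case order of the boundary iteration for every model order $p\ge3$, every fixed pair of radius factors and every residual tolerance. Sufficiently accurate stationarity improves the exponent from $2$ to $3/2$, except at resonance, where the exponent is $(3p-1)/(2p-1)$. The best guarantee in this class is obtained by taking $\gamma_2$ away from the powers of $1/\gamma_1$ and solving the subproblems to residual $O(\delta^{5/4})$. We have not determined the exponents in fixed dimension, or for steps that must be local or global minimizers on the sphere.
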